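\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{myprop}{Proposition}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\title{\bf The Price of Delayed Information in Stochastic Recursive Optimal Control with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study the increase in the optimal cost of a stochastic recursive control problem with jumps when information reaches the controller with a small delay $\delta$. The data are of class $C^2$ with standard bounds, the generator is monotone in its jump argument, and the control domain is compact. We assume neither convexity, nor nondegeneracy, nor smoothness of the value function. Suppose first that the control enters only the drift and an additive part of the generator that is free of the martingale integrands. Then the loss is $O(\delta)$ for every L\'evy measure. If the jump maps also have uniformly invertible Jacobians, we find the exact first-order coefficient for almost every initial state. It is the least defect, along minimizing sequences, in the conservation law for the Hamiltonian of the maximum principle. If the control enters all coefficients and the L\'evy measure is finite, the loss is $O(\delta\log^8(1/\delta))$, uniformly in the state. This fails for infinite L\'evy measures: no uniform bound with an exponent above $1/2$ holds in all dimensions.

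\vspace{2mm}
\noindent{\bf Keywords:}\quad Recursive optimal control, Poisson jumps, delayed information, maximum principle, dynamic programming principle, viscosity solution

\section{Introduction}

Since the work of Pardoux and Peng \cite{PP} and Duffie and Epstein \cite{DE}, recursive costs have been described by {\it backward stochastic differential equations} (BSDEs). Such a cost can be minimized with the {\it maximum principle} (MP) or with the {\it dynamic programming principle} (DPP). For systems with jumps, see \O ksendal and Sulem \cite{OS} and Li and Peng \cite{LP}, respectively. Ma et al.\ \cite{MMT} recently showed that the general MP needs a nonlocal term when a predictable control enters the jump coefficient.

Zhou \cite{Zhou} connected the two principles for nonsmooth value functions. This was extended to jumps by Shi and Wu \cite{SW}, to recursive costs by Nie et al.\ \cite{NSW}, and to both by Wang and Shi \cite{WS}, whose paper is our starting point. In this theory the first-order adjoint process gives the gradient of the value function. The second-order adjoint process only bounds its Hessian, and the inequality can be strict \cite[Example 5.2]{WS}. The proofs show why. The adjoint processes describe the cost when the state is perturbed and the control process is kept fixed, whereas the value function lets the controller react. This suggests that the discrepancy between the MP and the DPP measures the worth of timely information.

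We therefore compare the value $V$ with the value $V^\delta$ of a controller whose information is $\delta$ units of time old. Linear-quadratic problems of this kind go back to Kleinman \cite{Kl}. Delayed information is covered by the MP of \cite{OS}, Saporito and Zhang \cite{SZ} characterized the delayed value for diffusions by a master equation, and Bruder and Pham \cite{BP} treated impulse control with execution delay. Subedi and Shrestha \cite{SS} expanded the effect of a short latency on the utility of a fixed action. For the related restriction to piecewise constant controls with step $\delta$, Krylov \cite{Kr} and Jakobsen et al.\ \cite{JPR} obtained the orders $1/6$ and $1/4$ for Lipschitz data, and \cite{JPR} obtained order one when the approximating value function is smooth. Dumitrescu et al.\ \cite{DRZ} proved convergence of such schemes with jumps and nonlinear expectations. We know of no published result that gives the first-order behavior of $V^\delta-V$ for nonlinear problems with a nonsmooth value function.

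Our results are as follows. All of them assume a compact control domain, $C^2$ data with the bounds (H1), and the monotonicity condition (H2).

(1) Let the control act only on the drift and on an additive term $\ell(s,x,y,u)$ of the generator. Then $V^\delta-V\leqslant C\delta$. If the jump maps have uniformly invertible Jacobians, then $(V^\delta-V)/\delta$ converges wherever $V(t,\cdot)$ is differentiable, and we express the limit through the adjoint processes (Theorem \ref{exact}). Optimal controls need not exist or be unique.

(2) For an optimal control with two possible actions and an almost everywhere nonzero switching function, our expression reduces to a local time plus jump overshoots. For smooth $V$, its Brownian part is given by the matrix that \cite{WS} discards to obtain the second-order inequality (Corollary \ref{cor}).

(3) Let the control act on all coefficients, and let the L\'evy measure be finite. Then $V^\delta-V\leqslant C\delta\log^8(1/\delta)$ at every point (Theorem \ref{general}). The obstacle specific to delay is the action to which the controller is already committed. We remove it by approximately inverting its transition semigroup on Gaussian densities adapted to the value function.

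(4) The finiteness assumption in (3) cannot be dropped. In dimension $2m+1$, controlled small jumps can make $\sup_x(V^\delta-V)$ as large as $\delta^{1/2+1/m}$, up to logarithms, along a sequence of delays (Theorem \ref{counter}).

Section 2 formulates the problem. Sections 3 and 4 treat control in the drift and control in all coefficients. Section 5 contains the examples, and Section 6 lists what remains open.

{\it Notations.}\quad The constant $C$ depends only on the data and may change from line to line. Subscripts $x,y,z,k$ denote derivatives, and $\sigma^i$ is the $i$th column of $\sigma$. We write $\|\cdot\|$ for the norm of $L^2(\nu)$. The $\cS^m$ and $\cH^m$ norms of a process $\psi$ are the $L^m(\mathbf P)$ norms of $\sup_s|\psi_s|$ and of $(\int|\psi_s|^2ds)^{1/2}$, with $\|\psi_s\|$ in place of $|\psi_s|$ for jump integrands. A function is {\it semiconcave} if it becomes concave after subtracting $C|x|^2$.

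\section{Problem statement and preliminaries}

Fix $T>0$ and a compact metric space $\U$. Let $W$ be a $d$-dimensional Brownian motion. Let $N$ be an independent Poisson random measure with marks in $\cE=\R^l\setminus\{0\}$, intensity $\nu(de)ds$ and compensated measure $\tilde N$. We assume that $\rho(e):=1\wedge|e|$ belongs to $L^2(\nu)$, and we fix a Borel function $\gamma$ with $0\leqslant\gamma\leqslant C\rho$.

Let $\{\mathcal F^t_s\}$ be the augmented filtration of the increments of $(W,N)$ after $t$, and let $\mathcal U[t,T]$ be the set of predictable $\U$-valued processes. For $u\in\mathcal U[t,T]$ consider
\begin{equation}\label{sys}
\left\{\begin{aligned}
dX_s&=b(s,X_s,u_s)ds+\sigma(s,X_s,u_s)dW_s+\int_\cE f(s,X_{s-},u_s,e)\tilde N(de,ds),\\
-dY_s&=g\Big(s,X_s,Y_s,Z_s,\int_\cE K_s\gamma\,d\nu,u_s\Big)ds-Z_sdW_s-\int_\cE K_s(e)\tilde N(de,ds),\\
X_t&=x\in\R^n,\qquad Y_T=\phi(X_T).
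\end{aligned}\right.
\end{equation}
The cost is $J(t,x;u):=Y_t$. (In \cite{WS} it is $-Y_t$, which amounts to a change of signs in $g$ and $\phi$.)

A {\it $\delta$-delayed control} has the form $u_s=v_{s-\delta}$, where $v\in\mathcal U[t,T]$ is extended to $[t-\delta,t]$ by a deterministic Borel function. Thus $u$ is predictable for $\{\mathcal F^t_{(s-\delta)\vee t}\}$. We denote the set of these controls by $\mathcal U^\delta[t,T]$, and put
$$
V(t,x):=\inf_{u\in\mathcal U[t,T]}J(t,x;u)\leqslant V^\delta(t,x):=\inf_{u\in\mathcal U^\delta[t,T]}J(t,x;u).
$$
The following assumptions are in force throughout.

\medskip\noindent
{\bf (H1)}\quad The functions $b,\sigma,f(\cdot,e)/\rho(e),g,\phi$ are continuous, and $f$ is Borel in $e$. They are once differentiable in $s$ and twice in $(x,y,z,k)$. These derivatives are bounded and uniformly continuous in $(s,x,y,z,k)$, uniformly in $(u,e)$. Moreover $b,\sigma,f/\rho,\phi$ and $g(s,x,0,0,0,u)$ are bounded.

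\smallskip\noindent
{\bf (H2)}\quad $g(s,x,y,z,k,u)$ is nondecreasing in $k$.

\medskip
Condition (H2) is the usual hypothesis of the comparison theorem for BSDEs with jumps \cite{BBP}. For a fixed control, a superscript $y$ marks the solution of (\ref{sys}) started from $x+y$. We write $(\nabla X,\nabla Y,\nabla Z,\nabla K)$ for the solution of the linearized system with $\nabla X_t=I$.

\begin{mylem}\label{basic}
The following hold uniformly in $(t,x,u)$.

(i) $Y$ and $K$ are bounded, and $Z,K$ are bounded in every $\cH^m$.

(ii) The difference $(X^y,Y^y,Z^y,K^y)-(X,Y,Z,K)$ is $O(|y|)$ in $(\cS^4)^2\times(\cH^4)^2$. It equals $(\nabla X,\nabla Y,\nabla Z,\nabla K)$ applied to $y$, up to $O(|y|^2)$ in $(\cS^2)^2\times(\cH^2)^2$.

(iii) $V$ is bounded, Lipschitz in $(t,x)$ and semiconcave in $x$.
\end{mylem}

\begin{proof}
Comparison with an ordinary differential equation bounds $Y$, and hence its jumps $K$. Since $\rho\in L^2(\nu)\cap L^\infty(\nu)$, the $L^m$ estimates for Lipschitz forward and backward equations hold for all $m\geqslant2$; see \cite{KP} for the latter. They give (i) and the first part of (ii). The Taylor remainders in the equations are quadratic in the differences, so the $L^2$ estimates give the second part.

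By (ii), $J(t,\cdot\,;u)$ is Lipschitz and semiconcave uniformly in $u$, and both properties pass to the infimum. Starting at $t+\tau$ instead of $t$ amounts to shifting the coefficients by $\tau$ and shortening the horizon by $\tau$. Each operation changes $J$ by $O(\tau)$. For the second one, note that $|Y_{T-\tau}-\phi(X_{T-\tau})|\leqslant C\tau$ by It\^o's formula and comparison.
\end{proof}

We recall two known facts. First, by \cite{LP,BHL}, $V$ is a viscosity solution of $V_s+\min_{a\in\U}G(s,x,a)=0$ with $V(T,\cdot)=\phi$, where
\begin{equation}\label{G}
\begin{aligned}
G(s,x,a):={}&\tfrac12\tr(\sigma^\top V_{xx}\sigma)+\la b,V_x\ra+\int_\cE\big[V(s,x+f)-V-\la V_x,f\ra\big]d\nu\\
&+g\Big(s,x,V,\sigma^\top V_x,\int_\cE[V(s,x+f)-V]\gamma\,d\nu,a\Big).
\end{aligned}
\end{equation}
Second, the DPP of the same papers says that $V(s,X_s)$ is a $g$-submartingale for every control. The nonlinear Doob--Meyer theorem \cite{Ro} therefore gives
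\begin{equation}\label{DM}
dV(s,X_s)=-g\Big(s,X_s,V(s,X_s),\mathsf Z_s,\int_\cE\mathsf K_s\gamma\,d\nu,u_s\Big)ds+d\mathsf A_s+\mathsf Z_sdW_s+\int_\cE\mathsf K_s\tilde N(de,ds).
\end{equation}
Here $\mathsf Z,\mathsf K\in\cH^2$, and $\mathsf A\in\cS^2$ is nondecreasing with $\mathsf A_t=0$. It is continuous because $V(s,X_s)$ has no predictable jumps.

\section{The price of delay: Control in the drift}

In this section we use two further assumptions.

\medskip\noindent
{\bf (H3)}\quad $\sigma$ and $f$ do not depend on $u$, and $g=g^0(s,x,y,z,k)+\ell(s,x,y,u)$, where both terms satisfy the conditions on $g$ in (H1).

\smallskip\noindent
{\bf (H4)}\quad The matrices $I+f_x(s,x,e)$ have uniformly bounded inverses.

\medskip
Fix $(t,x)$ with $t<T$. To every control $v$, optimal or not, we attach the adjoint system (compare \cite[(2.11)]{WS})
\begin{equation}\label{adj}
\left\{\begin{aligned}
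dh_s&=h_{s-}\Big[g_yds+g_zdW_s+\int_\cE g_k\gamma\,\tilde N(de,ds)\Big],\\
-dp_s&=\Big[h_sg_x+b_x^\top p_s+\sum_i\sigma_x^{i\top}q^i_s+\int_\cE f_x^\top\tilde q_s\,d\nu\Big]ds-q_sdW_s-\int_\cE\tilde q_s\tilde N(de,ds),\\
h_t&=1,\qquad p_T=h_T\phi_x(X_T).
\end{aligned}\right.
\end{equation}
The coefficients are evaluated along the trajectory of $v$. The pair $(h,p)$ is bounded in every $\cS^m$, and $(q,\tilde q)$ in every $\cH^m$, uniformly in $v$.

Put $\xi:=(X,Y)$, $\Pi:=(p,-h)$ and $B:=(b,-\ell)$. The part of the Hamiltonian that depends on the control is
$$
H_s(a):=\la\Pi_s,B(s,\xi_s,a)\ra=\la p_s,b(s,X_s,a)\ra+h_s\ell(s,X_s,Y_s,a),\qquad a\in\U.
$$
Writing $B(a)$ for $B(s,\xi_s,a)$, we can express (\ref{sys}) and (\ref{adj}) as
$$
\begin{aligned}
d\xi_s&=[B(v_s)+\alpha_s]ds+\varsigma_sdW_s+\int_\cE\varphi_s\tilde N(de,ds),\\
d\Pi_s&=-[B_\xi(v_s)^\top\Pi_s+\alpha^*_s]ds+\varsigma^*_sdW_s+\int_\cE\varphi^*_s\tilde N(de,ds),
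\end{aligned}
$$
where $\alpha=(0,-g^0)$, $\varsigma^i=(\sigma^i,Z^i)$, $\varphi=(f,K)$, and
$$
\alpha^*=\Big(hg^0_x+\sum_i\sigma_x^{i\top}q^i+\int_\cE f_x^\top\tilde q\,d\nu,\ hg^0_y\Big),\quad
\varsigma^{*i}=(q^i,-hg_{z^i}),\quad\varphi^*=(\tilde q,-hg_k\gamma).
$$
Let $\Delta_eB(a):=B(s,\xi_s+\varphi_s(e),a)-B(a)$ and $\Gamma_s(a,a'):=\la\Pi_s,B_\xi(a)B(a')\ra$. By It\^o's formula, for fixed $a$ the drift of $H_s(a)$ is
\begin{equation}\label{drift}
\Theta_s(a)+\Gamma_s(a,v_s)-\Gamma_s(v_s,a),
\end{equation}
where, with $B$ and its derivatives taken at $a$,
\begin{equation}\label{Theta}
\begin{aligned}
\Theta_s(a):={}&\Big\la\Pi,\ \partial_sB+B_\xi\alpha+\tfrac12\sum_iB_{\xi\xi}[\varsigma^i,\varsigma^i]+\int_\cE(\Delta_eB-B_\xi\varphi)d\nu\Big\ra\\
&-\la\alpha^*,B\ra+\sum_i\la\varsigma^{*i},B_\xi\varsigma^i\ra+\int_\cE\la\varphi^*,\Delta_eB\ra d\nu .
\end{aligned}
\end{equation}
Thus $\Theta_s(v_s)$ is the drift of the Hamiltonian when the current action is frozen. Define
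\begin{equation}\label{Lambda}
\Lambda(v):=\E\int_t^T\Theta_s(v_s)ds-\Big(\E\min_{a}H_T(a)-\min_aH_t(a)\Big).
\end{equation}
This quantity is bounded uniformly in $v$. In deterministic optimal control it vanishes along every extremal, which is the classical conservation law $dH/ds=\partial_sH$. With noise it is the marginal cost of delay.

\begin{mythm}\label{exact}
Let (H1)--(H3) hold. Then $0\leqslant V^\delta-V\leqslant C\delta$ on $[0,T]\times\R^n$. If (H4) also holds, $t<T$, and $V(t,\cdot)$ is differentiable at $x$, then
\begin{equation}\label{limit}
\lim_{\delta\downarrow0}\frac{V^\delta(t,x)-V(t,x)}{\delta}=\lambda(t,x):=\lim_{\epsilon\downarrow0}\,\inf\big\{\Lambda(v):J(t,x;v)\leqslant V(t,x)+\epsilon\big\}.
\end{equation}
In particular, under (H1)--(H4), formula (\ref{limit}) holds for every $t<T$ and almost every $x$.
\end{mythm}

\begin{proof}
We write $J(v)$ for $J(t,x;v)$. Unprimed processes belong to a control $v$, and primed ones to a second control $u$.

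{\it Step 1. Duality.} Let
$$
\mathcal R_s:=\int_t^s[B(r,\xi_r,u_r)-B(r,\xi_r,v_r)]dr,\qquad\varepsilon:=\|\mathcal R\|_{\cS^4}.
$$
The two components of $\xi'-\xi-\mathcal R$ solve a forward and a backward equation with Lipschitz coefficients. Their data are bounded by $C|\mathcal R|$ and $C(|\mathcal R|+|X'-X|)$, respectively. Hence
\begin{equation}\label{stab}
\|\xi'-\xi\|_{\cS^4}+\|Z'-Z\|_{\cH^4}+\|K'-K\|_{\cH^4}\leqslant C\varepsilon .
\end{equation}
Apply It\^o's formula to $\la\Pi,\xi'-\xi\ra$. Its initial value is $J(v)-J(u)$, and its terminal value is $O(h_T|X'_T-X_T|^2)$. Its drift is $\la\Pi,B(s,\xi',u)-B(s,\xi',v)\ra$ plus the second-order Taylor remainders of $B,g^0,\sigma,f$, paired with $\Pi,h,q,\tilde q$. By (\ref{stab}),
\begin{equation}\label{dual}
J(u)-J(v)=\E\int_t^T\la\Pi_s,B(s,\xi'_s,u_s)-B(s,\xi'_s,v_s)\ra ds+O(\varepsilon^2).
\end{equation}

{\it Step 2. Shifting the control.} From now on $u_s=v_{s-\delta}$. Let $\Psi_s(a)$ be either $B(s,\xi_s,a)$ or $\la\Pi_s,B(s,\xi'_s,a)\ra$, and let $\tau\in[t,T]$. Since $v_r$ is $\mathcal F^t_{r\vee t}$-measurable, we may apply It\^o's formula to $s\mapsto\Psi_s(v_r)$ on $[r\vee t,(r+\delta)\wedge\tau]$. Integrating over $r\in[t-\delta,\tau]$ and using the stochastic Fubini theorem, we get
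\begin{equation}\label{tel}
\int_t^\tau[\Psi_s(u_s)-\Psi_s(v_s)]ds=\int_{t-\delta}^t\Psi_t(v_r)dr-\int_{\tau-\delta}^\tau\Psi_\tau(v_r)dr+\int_t^\tau\!\!\int_{s-\delta}^sdr\,d\Psi_s(v_r).
\end{equation}
In the last term, the drift and the two martingale integrands of $\Psi(a)$ are evaluated at $a=v_r$ and integrated in $r$.

For $\Psi=B$, identity (\ref{tel}) and Lemma \ref{basic}(i) give $\varepsilon\leqslant C\delta$. So (\ref{stab}) yields
\begin{equation}\label{lin}
|J(u)-J(v)|\leqslant C\delta,
\end{equation}
which proves the first assertion.

{\it Step 3. A uniform expansion.} Insert (\ref{tel}), with the second choice of $\Psi$, into (\ref{dual}). The martingale terms have zero mean. By (\ref{stab}) and the uniform continuity in (H1), the drift of $\Psi(a)$ equals
$$
\Theta_s(a)+\Gamma_s(a,v_{s-\delta})-\Gamma_s(v_s,a)
$$
up to an error whose supremum over $a$ is $o(1)$ in $L^1(ds\times d\mathbf P)$.

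The two $\Gamma$ terms cancel to first order. Substitute $(r_1,r_2)=(s-\delta,r)$ in the first and $(r_1,r_2)=(r,s)$ in the second. They become integrals of
$$
\Gamma_{r_1+\delta}(v_{r_2},v_{r_1})\quad\text{and}\quad\Gamma_{r_2}(v_{r_2},v_{r_1})
$$
over two parts of the strip $\{r_1<r_2<r_1+\delta\}$ that differ by an area $O(\delta^2)$. Moreover
$$
\E\int_t^{T-\tau}\big(|\Pi_{s+\tau}-\Pi_s|^2+|\xi_{s+\tau}-\xi_s|^2\big)ds\leqslant C\tau .
$$
So the difference of the two integrals has mean $O(\delta^{3/2})$. We conclude that, uniformly in $v$,
\begin{equation}\label{exp}
J(u)-J(v)=\int_{t-\delta}^tH_t(v_r)dr-\E\int_{T-\delta}^TH_T(v_r)dr+\E\int_t^T\!\!\int_{s-\delta}^s\Theta_s(v_r)dr\,ds+o(\delta).
\end{equation}

{\it Step 4. Time regularity along minimizing sequences.} We must replace $\Theta_s(v_r)$ by $\Theta_r(v_r)$. The difficulty is that $v$ depends on $\delta$, and $\Theta$ contains the martingale integrands $Z,K,q,\tilde q$. Here the DPP enters.

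Let $J(v^j)\to V(t,x)$. Call a sequence of processes $\psi^j$ {\it regular} if it is bounded in measure and $\psi^j_{s+\tau_j}-\psi^j_s\to0$ in measure whenever $\tau_j\downarrow0$. The measure is $ds\times d\mathbf P$, restricted to $s\leqslant T-\tau_j$. Three properties are immediate.
\begin{itemize}
\item It\^o processes with bounded initial values and $\cH^2$-bounded coefficients are regular.
\item A function of $s$ and of finitely many regular sequences is regular, if it is bounded and uniformly continuous on bounded sets.
\item A sequence is regular if, for each $\epsilon>0$, it is eventually within $\epsilon$ in $\cH^2$ of a regular one.
\end{itemize}

We omit the index $j$. Let $(\mathsf Z^y,\mathsf K^y,\mathsf A^y)$ be given by (\ref{DM}) for $X^y$, and set
$$
D^y_s:=Y^y_s-V(s,X^y_s),\qquad d^y:=\|Z^y-\mathsf Z^y\|_{\cH^2}+\|K^y-\mathsf K^y\|_{\cH^2}.
$$
Then $D^y$ solves a linear BSDE with source $d\mathsf A^y$ and terminal value $0$. The equation gives $\|\mathsf A^y_T\|_{L^2}\leqslant C(\|D^y\|_{\cS^2}+d^y)$. It\^o's formula for $(D^y)^2$ gives $(d^y)^2\leqslant C\|D^y\|_{\cS^2}(\|D^y\|_{\cS^2}+d^y+\|\mathsf A^y_T\|_{L^2})$. Hence
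\begin{equation}\label{super}
d^y+\|\mathsf A^y_T\|_{L^2}\leqslant C\|D^y\|_{\cS^2}\leqslant C.
\end{equation}

We first show that $(\mathsf Z^y,\mathsf K^y)$ is regular for each $y$. Let $V^\eta$ be a mollification of $V$ with $|V^\eta-V|\leqslant\eta$. By Lemma \ref{basic}(iii), the bounded process $V^\eta(s,X^y_s)$ has drift at most $C$. Its drift is therefore bounded in $L^1(ds\times d\mathbf P)$, uniformly in $\eta$. It\^o's formula for $(V-V^\eta)^2(s,X^y_s)$ and (\ref{super}) give
$$
\|\mathsf Z^y-\sigma^\top V^\eta_x(s,X^y)\|_{\cH^2}^2+\|\mathsf K^y-[V^\eta(s,X^y+f)-V^\eta(s,X^y)]\|_{\cH^2}^2\leqslant C\eta .
$$
So $(\mathsf Z^y,\mathsf K^y)$ is regular, and $|\mathsf Z^y|+\|\mathsf K^y\|\leqslant C$.

Next we show that $d^y$ is small. By (H2), $\tilde hD^y$ is a nonnegative supermartingale, where $\tilde h>0$ solves the equation of $h$ with averaged derivatives of $g$. Moreover $1/\tilde h$ is bounded in $\cS^2$. Since $D^0_t\to0$ and $D^0$ is bounded, the maximal inequality gives $\|D^0\|_{\cS^4}\to0$, and so $d^0\to0$. By Lemma \ref{basic}(ii) and the differentiability of $V(t,\cdot)$ at $x$,
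$$
D^y_t+D^{-y}_t\leqslant2D^0_t+C|y|^2+2V(t,x)-V(t,x+y)-V(t,x-y)=2D^0_t+o(|y|).
$$
Hence $\sup_sD^y_s/|y|\to0$ in probability when first $j\to\infty$ and then $y\to0$. Also $\|D^y\|_{\cS^4}\leqslant\|D^0\|_{\cS^4}+C|y|$. Together with (\ref{super}), this gives $\limsup_jd^y=o(|y|)$.

It follows that $(Z,K)$ is regular. By Lemma \ref{basic}(ii), the components of $(\nabla Z,\nabla K)$ are approximated by the regular difference quotients $(\mathsf Z^y-\mathsf Z^0,\mathsf K^y-\mathsf K^0)/|y|$. So they are regular too.

By (H4), $\mathsf J:=(\nabla X^\top)^{-1}$ exists and solves a linear equation with bounded coefficients, the jump coefficient being $O(\rho)$. The computation of Step 1 shows that $\nabla X^\top p-h\nabla Y$ is a martingale with terminal value $0$, so it vanishes. Its martingale integrands give
$$
q^i+\sigma_x^{i\top}p=g_{z^i}p+h\mathsf J\nabla Z^i,\qquad
(I+f_x)^\top(p+\tilde q)=(1+g_k\gamma)(p+h\mathsf J\nabla K).
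$$
Under (H3), $g_z$ and $g_k$ do not involve the control. Thus $(q,\tilde q)$ is regular, and so is $\Theta$ as a $C(\U)$-valued process.

Finally, $(Z,K)$ is a bounded sequence plus a sequence that tends to $0$ in $\cH^2$, hence in $\cH^4$. By (\ref{Theta}), $\sup_a|\Theta(a)|$ is at most an $L^2$-bounded sequence plus a sequence tending to $0$ in $L^1$. It is therefore uniformly integrable. Consequently, for any $\delta=\delta_j\downarrow0$,
\begin{equation}\label{reg}
\E\int_t^T\!\!\int_{s-\delta}^s\Theta_s(v_r)dr\,ds=\delta\,\E\int_t^T\Theta_r(v_r)dr+o(\delta).
\end{equation}

{\it Step 5. Completion of the proof.} Let $\delta\downarrow0$ along a sequence. For the upper bound, choose $v$ with $J(v)\leqslant V(t,x)+\delta^2$ and $\Lambda(v)\leqslant\lambda+\delta$. Extend it to $[t-\delta,t]$ by a minimizer of $H_t$. By (\ref{exp}) and (\ref{reg}),
$$
V^\delta(t,x)\leqslant J(v)+\delta\Lambda(v)+o(\delta)\leqslant V(t,x)+\delta\lambda+o(\delta).
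$$

For the lower bound, choose $u_s=v_{s-\delta}$ with $J(u)\leqslant V^\delta(t,x)+\delta^2$. The values of $v$ on $(T-\delta,T]$ are free. There we let $v$ be a measurable minimizer of
$$
a\mapsto\la\phi_x(X_{T-\delta}),b(T,X_{T-\delta},a)\ra+\ell(T,X_{T-\delta},\phi(X_{T-\delta}),a).
$$
Then $\E[H_T(v_r)-\min H_T]\leqslant C\sqrt\delta$ for $r>T-\delta$. By (\ref{lin}), the controls $v$ form a minimizing sequence, so $\liminf\Lambda(v)\geqslant\lambda$. Now (\ref{exp}) and (\ref{reg}) give
$$
J(u)\geqslant J(v)+\delta\Lambda(v)-o(\delta)\geqslant V(t,x)+\delta\lambda-o(\delta).
$$
This proves (\ref{limit}). The last assertion follows from Rademacher's theorem.
\end{proof}

\begin{mycor}\label{cor}
Let (H1)--(H4) hold, and let $\bar u$ be optimal for $(t,x)$.

(i) If every minimizing sequence converges to $\bar u$ in measure, then $\lambda(t,x)=\Lambda(\bar u)$.

(ii) Let $\U=\{0,1\}$, and suppose that $S_s:=H_s(1)-H_s(0)$ is nonzero $ds\times d\mathbf P$-a.e. If $L^0$ is the local time of $S$ at zero, then
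$$
\Lambda(\bar u)=\E\Big[\tfrac12L^0_T+\sum_{t<s\leqslant T}|S_s|\mathbf 1_{\{S_{s-}S_s<0\}}\Big].
$$

(iii) Let $V$ have bounded continuous derivatives up to order four, and put $\mathcal D:=V_s+G\geqslant0$. Then
$$
\Lambda(\bar u)=\E\int_t^Th_s\Big\{\tfrac12\tr\big(\sigma^\top\mathcal D_{xx}(s,X_s,\bar u_s)\sigma\big)+\int_\cE(1+g_k\gamma)\,\mathcal D(s,X_s+f,\bar u_s)\,d\nu\Big\}ds .
$$
\end{mycor}

\begin{proof}
(i) By the stability of (\ref{sys}) and (\ref{adj}), $\Lambda$ is continuous for convergence in measure.

(ii) Spike variations in (\ref{dual}) give the MP: $H_s(\bar u_s)=\min H_s$ a.e. Thus $\bar u=\mathbf 1_{\{S\leqslant0\}}$ a.e., and $\min H=H(0)-S^-$. By (\ref{drift}) and (\ref{Lambda}),
$$
\Lambda(\bar u)=\E\Big[S_T^--S_t^-+\int_t^T\mathbf 1_{\{S_{s-}\leqslant0\}}dS_s\Big].
$$
Now apply the Meyer--Tanaka formula \cite[Chapter IV]{Pr}. Almost surely no jump of $S$ starts from $0$.

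(iii) In Step 4 we now have $D^0=0\leqslant D^y$. Hence $Y_s=V(s,X_s)$ and $\nabla Y=\nabla X^\top V_x$, so that $p=hV_x$. It follows that $\min H_s=H_s(a)-h_s\mathcal D(s,X_s,a)$ for every $a$. Compare the drifts of both sides, and then set $a=\bar u_s$, which is allowed by continuity in $a$. At $(s,X_s,\bar u_s)$ the nonnegative function $\mathcal D$ vanishes, and so do $\partial_s\mathcal D$ and $\mathcal D_x$. The drift of $h\mathcal D$ is therefore the stated integrand.
\end{proof}

\begin{Remark}
With our signs, the second-order relation of \cite[Theorem 3.1]{WS} reads $P_s\geqslant V_{xx}(s,X_s)$, where $P$ is the second-order adjoint process. It is obtained there by discarding the nonnegative matrix $\mathcal D_{xx}(s,X_s,\bar u_s)$; see \cite[(3.11)]{WS}. Part (iii) gives this matrix an operational meaning.
\end{Remark}

\section{The price of delay: Control in all coefficients}

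We now drop (H3) and (H4). Shifting a control may then change the stochastic integrals by an amount of order one, so a different method is needed.

\subsection{A preliminary result for diffusions}

An {\it $M$-triple} is a triple $a=(b^a,\sigma^a,l^a)$ of functions on $\R\times\R^n$ with the following properties. All three are bounded by $M$ and $M$-Lipschitz, $b^a_x$ and $\sigma^a_x$ are $M$-Lipschitz in $x$, and $l^a-M|x|^2$ is concave in $x$. Let
$$
L_a:=\partial_s+\la b^a,\partial_x\ra+\tfrac12\tr(\sigma^a\sigma^{a\top}\partial_x^2),
$$
and let $P^a_\tau$ be the space-time semigroup generated by $L_a$.

Let $\mathcal A$ be a family of $M$-triples that is compact for locally uniform convergence. Let $\psi$ and its first two derivatives be bounded by $M$. For $a\in\mathcal A$, set $w_a(s,\cdot):=\psi$ if $s\geqslant T$, and
\begin{equation}\label{rec}
w_a(s,x):=\inf_{c\in\mathcal A}\Big\{\int_0^{\tau}P^a_{\tau'}l^a\,d\tau'+P^a_\tau w_c\Big\}(s,x),\qquad\tau=\delta\wedge(T-s),\quad-1\leqslant s<T.
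\end{equation}
For $s<-1$ put $w_a(s,\cdot):=w_a(-1,\cdot)$. Thus $w_a$ is the optimal cost when the first action is $a$, each action lasts for a time $\delta$, and each later action is chosen one step in advance.

This cost is an infimum over countably valued open-loop controls. As in Lemma \ref{basic}, the functions $w_a$ are therefore uniformly bounded, Lipschitz in $(s,x)$ and semiconcave in $x$. They are also continuous in $a$. Semiconcavity gives $P^a_\tau w_c\leqslant w_c+C\tau$. Hence
\begin{equation}\label{defect}
|w_a-w_c|\leqslant C\delta,\qquad0\leqslant D_{ac}:=\int_0^\delta P^a_\tau l^a\,d\tau+P^a_\delta w_c-w_a\leqslant C\delta,
\end{equation}
where the bounds on $D_{ac}$ hold for $-1\leqslant s\leqslant T-\delta$. Elsewhere $D_{ac}$ is bounded.

\begin{myprop}\label{core}
Let $\mathsf v$ be a bounded $M$-Lipschitz function on $[0,T]\times\R^n$ with $\mathsf v(T,\cdot)=\psi$. Suppose that $\min_{a\in\mathcal A}(L_a\mathsf v+l^a)\leqslant0$ in the viscosity sense. Then, for all $a\in\mathcal A$ and $0<\delta\leqslant1/2$,
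$$
w_a\leqslant\mathsf v+C\delta\log^8(1/\delta)\quad\text{on }[0,T]\times\R^n,
$$
where $C$ depends only on $M,T,n,d$.
\end{myprop}

\begin{proof}
We may assume that $\delta$ is small. Put
$$
R:=\lceil\log(1/\delta)\rceil,\qquad\theta:=R^5\delta,\qquad r:=R^4\sqrt\delta,\qquad T_1:=T-2R\theta .
$$

{\it Step 1. Enlarging the family.} This step is a variant of Krylov's shaking of coefficients \cite{Kr}. Let $\eta_0$ be the $4R$-fold convolution of a smooth radial mollifier on $\R^{1+n}$, rescaled to radius $1/(4R)$. Then $\|\partial^\beta\eta_0\|_{L^1}\leqslant(CR)^{|\beta|}$ for $|\beta|\leqslant4R$; this is the device of \cite[Section 1.3]{Ho}. Put $\eta(s,y):=r^{-n-2}\eta_0(s/r^2,y/r)$.

Let $\mathcal C$ consist of all triples $(\eta*\check b,\eta*\check\sigma,l^a)$ such that $a\in\mathcal A$, $(\check b,\check\sigma,l^a)$ is an $M_1$-triple, and $|\check b-b^a|+|\check\sigma-\sigma^a|\leqslant M_1r^2$. This is a compact family of $M_1$-triples. For a suitable $M_1$, independent of $\delta$, it has the following property.

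\smallskip
$(*)$ For $a_0\in\mathcal A$ and any $(t,x)$, there is $c\in\mathcal C$ with $l^c=l^{a_0}$ such that, on $\{|s-t|\leqslant r^2,\ |y-x|\leqslant r\}$, the functions $b^c,\sigma^c$ equal the first-order Taylor polynomials at $x$ of $b^{a_0}(t,\cdot),\sigma^{a_0}(t,\cdot)$.

\smallskip
Indeed, on a cylinder of comparable size these polynomials differ from $b^{a_0},\sigma^{a_0}$ by $O(r^2)$. By interpolation, their gradients differ by $O(r)$. So we can glue them in, on a cylinder twice as large, with a cutoff at scale $(r^2,r)$. Convolution with $\eta$ preserves affine functions.

Each member of $\mathcal C$ is uniformly within $Cr^2$ of a member of $\mathcal A$. By the $L^2$ stability of diffusions and (\ref{defect}), the values (\ref{rec}) for $\mathcal A$ exceed those for $\mathcal C$ by at most $Cr^2=CR^8\delta$. From now on $w_a$ and $D_{ac}$ refer to $\mathcal C$, and $w_*$ is a fixed one of the functions $w_a$. It suffices to prove that $w_*\leqslant\mathsf v+CR\theta$.

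{\it Step 2. Inverting the semigroup on Gaussian densities.} For $t\in[0,T_1]$ and an invertible matrix $A$, let $\pi=\pi_{t,x,A}$ be the density of $(t+\theta\zeta_0,x+A\zeta')$, where $\zeta=(\zeta_0,\zeta')$ is standard Gaussian. We use $\zeta$ as a coordinate, and $\la\cdot,\cdot\ra$ now denotes integration over $\R^{1+n}$. Call $(t,x,A)$ {\it admissible} if
\begin{equation}\label{adm}
|A|\leqslant C_*\sqrt\theta,\qquad|A^{-1}|\leqslant C_*/\theta,\qquad\sqrt\theta\,|A^{-1}\sigma^a(t,x)|\leqslant C_*\quad\text{for all }a\in\mathcal C.
\end{equation}
The constant $C_*$ will be fixed in Step 3, independently of the present step.

Let $(t,x,A)$ be admissible. Let $L$ be an operator $L_a$ with $a\in\mathcal C$, or the operator whose coefficients are the polynomials in $(*)$. In the coordinate $\zeta$, the operator $\theta L$ has drift $(1,\theta A^{-1}b)$ and dispersion $\sqrt\theta A^{-1}\sigma$. By (\ref{adm}), these are bounded at $\zeta=0$ and have bounded first derivatives. Each further derivative can be put on $\eta$, and it costs a factor at most $CR\sqrt\theta/r\leqslant1$. So all their derivatives of orders $1$ to $4R$ are bounded by one constant $C$.

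We have $\theta L^*(\chi\pi)=(\mathsf T\chi)\pi$, where $\mathsf T$ is a sum of a fixed number of products. Each product has at most two factors $\partial_i-\zeta_i$ and at most two multiplications by these coefficients. At a fixed point $\zeta$, put $[\chi]_m:=\max_{|\beta|\leqslant m}R^{-|\beta|}|\partial^\beta\chi(\zeta)|$ for $m\leqslant4R$. Then $[\partial_i\chi]_{m-1}\leqslant R[\chi]_m$. By Leibniz's rule and $(1+1/R)^{4R}\leqslant e^4$, multiplication by a coefficient or by $\zeta_i$ increases $[\chi]_m$ by a factor at most $C(R+|\zeta|)$. Hence, for any $k\leqslant2R$ such operators,
\begin{equation}\label{kernel}
|\delta^kL^*_k\cdots L_1^*\pi|\leqslant(C/R)^k(1+|\zeta|/R)^{4k}\pi\leqslant(C/R)^ke^{8|\zeta|}\pi .
\end{equation}
On the set $\mathcal B:=\{|\zeta|\leqslant R\}$ this is at most $(C/R)^k\pi$, with a larger $C$. Its integral outside $\mathcal B$ is $O(\delta^4)$. If $k>R$, its integral over the whole space is $O(\delta^4)$. Note that $\mathcal B$ lies in the cylinder of $(*)$ and in $\{-1\leqslant s\leqslant T-\delta\}$.

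Let $\{\cdot\}_R$ denote the truncation of a power series in $z$ at degree $R$, and define
$$
Q_a:=\{e^{-z}\}_R(\delta L_a^*),\qquad\mathsf B_a:=\Big\{\frac z{e^z-1}\Big\}_R(\delta L_a^*).
$$
Both polynomials have coefficients of modulus at most $1$. Let $\mathsf p$ be either of them, and let $\chi$ be $\pi$ or $\delta L_c^*\pi$. Write $\simeq$ for equality up to $O(\delta^3)$. For bounded continuous $F$ we have $\frac d{d\tau}\la\chi,P^a_\tau F\ra=\la L_a^*\chi,P^a_\tau F\ra$. Apply Taylor's formula of order $R-k$ to the $k$th term of $\mathsf p$. By (\ref{kernel}), for $|F|\leqslant C$ and $\tau\leqslant\delta$,
$$
\la\mathsf p(\delta L_a^*)\chi,P^a_\tau F\ra\simeq\big\la\{\mathsf p(z)e^{\tau z/\delta}\}_R(\delta L_a^*)\chi,F\big\ra .
$$
Put $\hat w_a:=w_a-\int_0^\delta P^a_\tau l^a\,d\tau=P^a_\delta w_c-D_{ac}$. The last formula gives, for all $a,c\in\mathcal C$,
\begin{align}
\la Q_a\chi,\hat w_a\ra&\simeq\la\chi,w_c\ra-\la Q_a\chi,D_{ac}\ra,\label{id1}\\
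\la\mathsf B_c\pi,D_{cc}\ra&\simeq\la\delta L_c^*\pi,w_c\ra+\delta\la\pi,l^c\ra.\label{id2}
\end{align}
For small $\delta$, (\ref{kernel}) also gives
\begin{equation}\label{pos}
|Q_a\pi-\pi|,\quad|\mathsf B_c\pi-\pi|,\quad|Q_a\delta L_c^*\pi|\ \leqslant\ \pi/4\qquad\text{on }\mathcal B.
\end{equation}

Define $F_a(t,x,A):=\la Q_a\pi,\hat w_a\ra$ and $F_*(t,x,A):=\la\pi,w_*\ra$ for all invertible $A$. These functions are smooth in $(t,x,A)$, and $F_a$ is jointly continuous with $a$. By (\ref{id1}) and (\ref{defect}),
\begin{equation}\label{close}
|F_a-F_*|\leqslant C\delta<\theta\quad\text{at admissible points.}
\end{equation}

{\it Step 3. Choosing the covariance.} Let $\hat F$ be the projection of $\max_{a\in\mathcal C}F_a$ onto the interval $[F_*-\theta,F_*+\theta]$. Choose $K_0$ such that $w_*-K_0|x|^2$ is concave in $x$. With $\Sigma:=AA^\top$, put
$$
\operatorname{pen}(A):=(K_0+1)\tr\Sigma-\theta\log\det\Sigma,\qquad\tilde w(t,x):=\max_A\big[\hat F(t,x,A)-\operatorname{pen}(A)\big].
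$$
The maximum is attained because the penalty is coercive. Regard $F_*$ and $\Phi:=F_*-\operatorname{pen}$ as functions of $\Sigma$. A maximizer satisfies $\Phi(\Sigma)\geqslant\sup\Phi-2\theta$. We test this against three competitors.

By concavity, $F_*-K_0\tr\Sigma$ is nonincreasing in $\Sigma$. Hence $\Phi(\Sigma/2)\geqslant\Phi(\Sigma)+\frac12\tr\Sigma-n\theta\log2$, which gives $\tr\Sigma\leqslant C\theta$.

Since $w_*$ is Lipschitz, $F_*(\Sigma+\theta^2I)\geqslant F_*(\Sigma)-C\theta$. This gives $\log\det(I+\theta^2\Sigma^{-1})\leqslant C$.

Finally let $a\in\mathcal C$ and $\sigma:=\sigma^a(t,x)$. Iterate $D_{aa}\geqslant0$ over $R^5$ steps and freeze the coefficients. We obtain
$$
w_*(t,y)\leqslant\E\,w_*(t,y+\sigma W_\theta)+C\big(\theta+\sqrt\theta\,|y-x|\big).
$$
Hence $F_*(\Sigma+\theta\sigma\sigma^\top)\geqslant F_*(\Sigma)-C\theta$, which gives $\log\det(I+\theta\Sigma^{-1}\sigma\sigma^\top)\leqslant C$.

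We can thus fix $C_*$ so that every maximizer satisfies (\ref{adm}) with $C_*/2$. All nearby points $(t,x,A)$ are then admissible, and there $\hat F=\max_aF_a$ by (\ref{close}). The maximizers stay in a compact set, so $\tilde w$ is uniformly continuous. Taking $A=\theta I$ for the lower bound and using concavity for the upper bound, we get
\begin{equation}\label{near}
w_*-CR\theta\leqslant\tilde w\leqslant w_*+C\theta .
\end{equation}

{\it Step 4. The subsolution inequality.} Let $\varphi$ be smooth, and let $\tilde w-\varphi$ have a local maximum at $(t,x)$ with $0<t<T_1$. Let $A$ and $a\in\mathcal C$ be maximizers there. Then $F_a-\operatorname{pen}-\varphi$ has a local maximum at $(t,x,A)$.

Fix $a_0\in\mathcal A$. Let $c$ be given by $(*)$, and let $L_0$ be the operator with the affine coefficients of $(*)$. Consider the generator of the state together with its first variational equation,
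$$
\mathcal L:=\partial_t+b\cdot\partial_x+(b_xA)\cdot\partial_A+\tfrac12\sum_i\big(\sigma^i\cdot\partial_x+(\sigma^i_xA)\cdot\partial_A\big)^2,
$$
where the coefficients are those of $a_0$, frozen at $(t,x,A)$. Differentiating $\E F(t+\theta\zeta_0,x+A\zeta')$ for test functions $F$ shows that $\mathcal L\pi=L_0^*\pi$ at this point. Moreover $L_0=L_c$ on $\mathcal B$. So (\ref{id1}) with $\chi=\delta L^*_c\pi$, together with (\ref{id2}), gives
\begin{equation}\label{key}
\delta\big(\mathcal LF_a+\la\pi,l^{a_0}\ra\big)\simeq\la\mathsf B_c\pi,D_{cc}\ra-\la Q_a\delta L_c^*\pi,D_{ac}\ra .
\end{equation}

The last term has no sign, but the maximality of $a$ controls it. Put $m_c:=\int_{\mathcal B}\pi D_{cc}\geqslant0$ and $m_a:=\int_{\mathcal B}\pi D_{ac}\geqslant0$. By (\ref{id1}) with $\chi=\pi$, and by (\ref{pos}),
$$
0\leqslant F_a-F_c\simeq\la Q_c\pi,D_{cc}\ra-\la Q_a\pi,D_{ac}\ra\leqslant\tfrac54m_c-\tfrac34m_a+O(\delta^3).
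$$
The right side of (\ref{key}) is thus at least $\frac34m_c-\frac14m_a-C\delta^3\geqslant-C\delta^3$.

We also have $|\mathcal L\tr\Sigma|\leqslant C\theta$ and $\mathcal L\log\det\Sigma=2\tr b_x-\sum_i\tr((\sigma_x^i)^2)$, so $|\mathcal L\operatorname{pen}|\leqslant C\theta$. Semiconcavity gives $\la\pi,l^{a_0}\ra\leqslant l^{a_0}(t,x)+C\theta$. Since $\mathcal L(F_a-\operatorname{pen}-\varphi)\leqslant0$ at the maximum,
$$
(L_{a_0}\varphi+l^{a_0})(t,x)\geqslant-C\theta\qquad\text{for every }a_0\in\mathcal A .
$$

{\it Step 5. Completion of the proof.} On $[T_1,T]$, both $w_*$ and $\mathsf v$ are within $CR\theta$ of $\psi$. By Step 4, (\ref{near}) and the comparison principle for Bellman equations \cite[Section V.9]{FS}, we have $\tilde w\leqslant\mathsf v+CR\theta$ on $[0,T_1]$. Using (\ref{near}) again gives $w_*\leqslant\mathsf v+CR\theta$.
\end{proof}

\subsection{Main result}

\begin{mythm}\label{general}
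Let (H1) and (H2) hold, and let $\nu(\cE)<\infty$. Then, for $0<\delta\leqslant1/2$,
$$
0\leqslant V^\delta(t,x)-V(t,x)\leqslant C\delta\log^8(1/\delta),\qquad(t,x)\in[0,T]\times\R^n .
$$
\end{mythm}

\begin{proof}
{\it Step 1. Reduction to a Bellman equation.} We use the logarithmic transformation \cite[Chapter VI]{FS}. Choose $\mu>0$ larger than the norm of the Hessian of $g$ in $(x,y,z,k)$, and put
$$
g^*(s,x,y,k,u,\beta):=\max_z\big\{g(s,x,y,z,k,u)-\tfrac\mu2|z|^2-\la\beta,z\ra\big\}.
$$
This function is Lipschitz in $(s,x,y,k)$ and nondecreasing in $k$. It is semiconcave in $(x,y,k)$, because a partial maximum of a concave function is concave. Moreover
\begin{equation}\label{leg}
g-\tfrac\mu2|z|^2\leqslant g^*+\la\beta,z\ra,\quad\text{with equality for }\beta=g_z-\mu z.
\end{equation}
Restrict $\beta$ to a ball containing $g_z-\mu z$ for all $|z|\leqslant\sup|\sigma|\cdot\operatorname{Lip}(V)$.

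For $a=(u,\beta)$ and a bounded function $\mathsf Y(s,x)$, define $b^a:=b-\int f\,d\nu+\sigma\beta$, $\sigma^a:=\sigma$, and
$$
l^a[\mathsf Y]:=e^{\mu\mathsf Y-\kappa s}\Big\{\kappa+\mu\int_\cE[\mathsf Y(s,x+f)-\mathsf Y]d\nu+\mu g^*\Big(s,x,\mathsf Y,\int_\cE[\mathsf Y(s,x+f)-\mathsf Y]\gamma\,d\nu,u,\beta\Big)\Big\}.
$$
All functions $\mathsf Y$ below obey the uniform bound on $Y$ from Lemma \ref{basic}. View $l^a[\mathsf Y]$ as a function of $(s,x)$ and of the three quantities
$$
\mathsf Y(s,x),\qquad\int_\cE\mathsf Y(s,x+f)d\nu,\qquad\int_\cE\mathsf Y(s,x+f)\gamma\,d\nu .
$$
On their bounded range it is Lipschitz, and it is jointly semiconcave in $x$ and these quantities. For large $\kappa$ it is also nondecreasing in each of them. For $\mathsf Y=V$ the three quantities are Lipschitz, and semiconcave in $x$. Hence so is $l^a:=l^a[V]$. Extended constantly in time outside $[0,T]$, the triples $(b^a,\sigma^a,l^a)$ form a compact family $\mathcal A$ of $M$-triples.

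Since $\nu$ is finite, the viscosity inequalities for (\ref{G}) hold with $V$ itself in the nonlocal terms \cite{BI}. By the chain rule and the equality case of (\ref{leg}), $\mathsf v:=e^{\mu V-\kappa s}$ satisfies the hypothesis of Proposition \ref{core} with $\psi=e^{\mu\phi-\kappa T}$. Thus
\begin{equation}\label{wv}
w_a\leqslant\mathsf v+\varepsilon,\qquad\varepsilon:=C\delta\log^8(1/\delta).
\end{equation}

{\it Step 2. Return to the recursive problem.} Let $t_i:=(t+i\delta)\wedge T$. Define $\mathsf W_i(x,u):=\phi(x)$ if $t_i=T$, and otherwise
$$
\mathsf W_i(x,u):=\inf_{u'\in\U}\mathsf Y^{u,u'}(t_i,x).
$$
Here $\mathsf Y^{u,u'}(s,x)$ is the cost of (\ref{sys}) on $[s,t_{i+1}]$, with the constant control $u$ and the terminal function $\mathsf W_{i+1}(\cdot,u')$. These functions are Lipschitz in $x$, uniformly in $u,u'$.

Fix $u_0\in\U$. Choose countably valued, nearly minimizing actions $u_{i+1}$ as Borel functions of $(X_{t_i},u_i)$, and apply $u_i$ on $(t_i,t_{i+1}]$. This is a $\delta$-delayed control. So the comparison theorem gives $V^\delta(t,x)\leqslant\mathsf W_0(x,u_0)$.

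Let $e_i$ be the supremum, over $x$ and $a=(u,\beta)$, of $[e^{\mu\mathsf W_i(x,u)-\kappa t_i}-w_a(t_i,x)]^+$. By (\ref{wv}), $\mathsf W_{i+1}\leqslant V(t_{i+1},\cdot)+C(\varepsilon+e_{i+1})$. The expression (\ref{G}) is bounded above, uniformly over mollifications of $V$. So comparison gives
$$
\mathsf Y^{u,u'}\leqslant V+C(\varepsilon+e_{i+1}+\delta)\quad\text{on }[t_i,t_{i+1}].
$$
By monotonicity, $l^a[\mathsf Y^{u,u'}]\leqslant l^a+C(\varepsilon+e_{i+1})$.

The function $\mathsf Y^{u,u'}$ is a viscosity solution of the equation associated with (\ref{G}) for the control domain $\{u\}$. By (\ref{leg}), $\mathsf y:=e^{\mu\mathsf Y^{u,u'}-\kappa s}$ satisfies
$$
L_a\mathsf y+l^a\geqslant-C(\varepsilon+e_{i+1})
$$
in the viscosity sense, for every $\beta$. At time $t_{i+1}$ we have $\mathsf y\leqslant w_c+e_{i+1}$ for every $c=(u',\beta')$. Apply the comparison principle for this linear equation, and take the infimum over $c$ in (\ref{rec}). We obtain
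$$
e_i\leqslant e_{i+1}+C\delta(\varepsilon+e_{i+1}).
$$
The last $e_i$ is zero, so $e_0\leqslant C\varepsilon$. With (\ref{wv}), this gives $\mathsf W_0\leqslant V(t,\cdot)+C\varepsilon$.
\end{proof}

\section{Some examples}

The first example shows that the exponent $1$ in Theorems \ref{exact} and \ref{general} cannot be improved.

\medskip\noindent
{\bf Example 5.1.}\quad Let $dX_s=\sigma dW_s+c\,d\tilde N_s$, where $N$ is a standard Poisson process. Let $\U=\R/2\pi\mathbf Z$, $g=1-\cos(x-u)$ and $\phi=0$. Then $V=0$, and $\bar u_s=X_{s-}$ is optimal. Put $\kappa:=\sigma^2/2+1-\cos c$. Since $|\E e^{i(X_{s+\tau}-X_s)}|=e^{-\kappa\tau}$,
$$
V^\delta(t,x)=\int_t^T\big(1-e^{-\kappa(\delta\wedge(s-t))}\big)ds=(T-t)\kappa\delta+O(\delta^2).
$$
This agrees with (\ref{limit}), because $\min H=0$ and $\Theta_s(\bar u_s)=\kappa$.

The cost of the frozen control is $J(t,x+y;\bar u)=(T-t)(1-\cos y)$, and the second-order adjoint process is $P_s=T-s$. Hence
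$$
\lambda(t,x)=\tfrac12\sigma^2\big(P_t-V_{xx}\big)+\big[J(t,x+c;\bar u)-V(t,x+c)\big].
$$
So in this example the price of delay is the generator of the noise applied to the gap between the frozen cost and the value function.

\medskip\noindent
{\bf Example 5.2.}\quad Let $b=b(u)$ and $g=\ell(u)$, let $\sigma$ be constant, and let $f=f(e)$. Then $h=1$, $p$ is a martingale and $\Theta=0$. Put $H^*(p):=\min_a[\la p,b(a)\ra+\ell(a)]$. Then
$$
\Lambda(v)=H^*\big(\E\phi_x(X_T)\big)-\E H^*\big(\phi_x(X_T)\big).
$$
Wherever $V(t,\cdot)$ is differentiable, the price of delay is therefore the least Jensen gap of the concave function $H^*$ along minimizing sequences.

\medskip
The last example shows that Theorem \ref{general} fails without the assumption $\nu(\cE)<\infty$, already for $n=7$. Its jumps are controlled, so Theorem \ref{exact} does not apply.

\begin{mythm}\label{counter}
For every integer $m\geqslant1$ there is a problem satisfying (H1) and (H2), with $n=2m+1$, $T=1$ and $b=\sigma=g=0$, such that for some $c>0$, some $\delta_j\downarrow0$ and some points $x_j$,
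$$
V^{\delta_j}(0,x_j)-V(0,x_j)\geqslant c\,\delta_j^{\frac12+\frac1m}\log^{-3}(1/\delta_j).
$$
\end{mythm}

\begin{proof}
{\it Step 1. Construction.} Take increasing odd primes $\mathsf p_j\geqslant2^j$, and put
$$
\mathsf q_j:=\mathsf p_j^m,\qquad r_j:=j^{-1}\mathsf q_j^{-1/2},\qquad\varepsilon_j:=r_j/\mathsf p_j,\qquad\delta_j:=16\,\mathsf q_j^{-2}.
$$
Identify $(\mathbf Z/\mathsf p_j\mathbf Z)^{2m}$ additively with the plane over the field of $\mathsf q_j$ elements. Let $\mathcal P_j:=\{(a,a^2)\}$ be the parabola, a Sidon set of Erd\H os--Tur\'an type \cite{ET}. For $y\neq0$ the equation $(a+y_1)^2=a^2+y_2$ has at most one solution. Hence
\begin{equation}\label{sidon}
|(\mathcal P_j+y)\cap\mathcal P_j|\leqslant1\qquad\text{for }y\neq0.
\end{equation}

Let $\U:=\prod_j\mathcal P_j$, with coordinates $u^j$. Choose disjoint finite sets $\cE_j\subset[r_j,2r_j]$, labelled by the pairs $(\mathsf s,\omega)\in\mathcal P_j\times\{0,\dots,\mathsf p_j-1\}$. Let $\nu$ be uniform on each $\cE_j$, with total mass $\mathsf q_j/4$, and zero elsewhere. Then $\int\rho^2d\nu\leqslant\sum j^{-2}<\infty$.

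Write $x=(x^0,x')\in\R\times\R^{2m}$. Let $\chi\geqslant0$ be smooth, equal to $1$ near $0$, and supported in $(-\frac12,\frac12)$. For $e=(\mathsf s,\omega)\in\cE_j$, let $k\in\{0,\dots,\mathsf p_j-1\}^{2m}$ represent $\mathsf s-u^j$, and put $\zeta_i:=k_i-\mathsf p_j\mathbf 1_{\{\omega<k_i\}}$. Define
$$
f(x,u,e):=\chi(x^0-j)\,(0,\varepsilon_j\zeta),\qquad
\phi(x):=\sum_j\frac{\varepsilon_j^2}{j}\,\chi(x^0-j)\!\!\sum_{z\in\mathbf Z^{2m},\ z\bmod\mathsf p_j\notin\mathcal P_j}\!\!\chi\Big(\Big|\frac{x'}{\varepsilon_j}-z\Big|\Big).
$$
These data satisfy (H1) and (H2). Averaging over $\omega$ gives $\int_{\cE_j}f\,d\nu=0$, so there is no compensating drift.

Start at $x_j:=(j,0)$. Only the marks in $\cE_j$ move the state, and its second component $X'$ stays in $\varepsilon_j\mathbf Z^{2m}$. Let $\xi:=X'/\varepsilon_j\bmod\mathsf p_j$. At each jump, $\xi$ becomes $\xi_--u^j+\math{}\mathsf s$, with $\mathsf s$ uniform on $\mathcal P_j$. The cost is $j^{-1}\varepsilon_j^2\,\mathbf P(\xi_1\notin\mathcal P_j)$. The control $u^j_s=\xi_{s-}$ keeps $\xi$ in $\mathcal P_j$, so $V(0,x_j)=0$.

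{\it Step 2. Delayed controls.} Let $u$ be $\delta_j$-delayed. Condition on $W$, on the jumps with marks outside $\cE_j$, and on the times $\tau_1<\dots<\tau_{\mathsf n}$ of the jumps with marks in $\cE_j$. The marks at these times remain independent and uniform.

Suppose that $\tau_i-\tau_{i-1}<\delta_j$ for some $i$. Then $u_{\tau_i}$ does not depend on the mark at $\tau_{i-1}$. So $\xi_{\tau_i-}=u^j_{\tau_i}$ has conditional probability at most $1/\mathsf q_j$. By (\ref{sidon}), a jump made with $\xi_-\neq u^j$ lands in $\mathcal P_j$ with probability at most $1/\mathsf q_j$. Every jump from outside $\mathcal P_j$ is of this kind. Hence the conditional probability of $\xi_1\in\mathcal P_j$ is at most $\mathsf n/\mathsf q_j$.

The number $\mathsf n$ is Poisson with mean $\mathsf q_j/4$, so $\mathbf P(\mathsf n\leqslant\mathsf q_j/2)\to1$. Each of $\lfloor1/\delta_j\rfloor$ disjoint intervals of length $\delta_j$ contains two or more jumps with probability asymptotic to $\delta_j/2$, independently. So a close pair exists with probability at least $1-e^{-1/2}-o(1)$. For large $j$ we conclude that
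$$
V^{\delta_j}(0,x_j)\geqslant c\,j^{-1}\varepsilon_j^2=c\,j^{-3}\mathsf q_j^{-1-2/m}.
$$
Since $j\leqslant C\log(1/\delta_j)$ for large $j$, the theorem follows after discarding finitely many indices.
\end{proof}

\section{Concluding remarks}

Under (H1)--(H4), the adjoint processes of the undelayed problem determine the first-order cost of delay at almost every initial state. The proof uses both principles: the duality behind the MP gives the expansion, and the DPP gives the time regularity needed to pass to the limit. When the noise is controlled, the order one survives up to a logarithmic factor for finite L\'evy measures, and it can fail for infinite ones.

Three questions are left open. We have not proved (\ref{limit}) at points where $V(t,\cdot)$ is not differentiable. We do not know whether a logarithm is needed in Theorem \ref{general}, or what the first-order coefficient is when the noise is controlled. Finally, Theorem \ref{counter} is only a lower bound, and we have not determined the best exponent in a fixed dimension.

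\begin{thebibliography}{99}\small

\bibitem{BBP}G. Barles, R. Buckdahn, E. Pardoux, Backward stochastic differential equations and integral-partial differential equations, \emph{Stoch. Stoch. Rep.}, 60, 57--83, 1997.

\bibitem{BI}G. Barles, C. Imbert, Second-order elliptic integro-differential equations: viscosity solutions' theory revisited, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 25, 567--585, 2008.

\bibitem{BP}B. Bruder, H. Pham, Impulse control problem on finite horizon with execution delay, \emph{Stoch. Process. Appl.}, 119, 1436--1469, 2009.

\bibitem{BHL}R. Buckdahn, Y. Hu, J. Li, Stochastic representation for solutions of Isaacs' type integral-partial differential equations, \emph{Stoch. Process. Appl.}, 121, 2715--2750, 2011.

\bibitem{DE}D. Duffie, L.G. Epstein, Stochastic differential utility, \emph{Econometrica}, 60, 353--394, 1992.

\bibitem{DRZ}R. Dumitrescu, C. Reisinger, Y. Zhang, Approximation schemes for mixed optimal stopping and control problems with nonlinear expectations and jumps, arXiv:1803.03794.

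\bibitem{ET}P. Erd\H os, P. Tur\'an, On a problem of Sidon in additive number theory, and on some related problems, \emph{J. London Math. Soc.}, 16, 212--215, 1941.

\bibitem{FS}W.H. Fleming, H.M. Soner, \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd ed., Springer, 2006.

\bibitem{Ho}L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.

\bibitem{JPR}E.R. Jakobsen, A. Picarelli, C. Reisinger, Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems, \emph{Electron. Commun. Probab.}, 24, 2019.

\bibitem{Kl}D.L. Kleinman, Optimal control of linear systems with time-delay and observation noise, \emph{IEEE Trans. Automat. Control}, 14, 524--527, 1969.

\bibitem{KP}T. Kruse, A. Popier, BSDEs with monotone generator driven by Brownian and Poisson noises in a general filtration, \emph{Stochastics}, 88, 491--539, 2016.

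\bibitem{Kr}N.V. Krylov, Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies, \emph{Electron. J. Probab.}, 4, no.\ 2, 1--19, 1999.

\bibitem{LP}J. Li, S. Peng, Stochastic optimization theory of backward stochastic differential equations with jumps and viscosity solutions of Hamilton-Jacobi-Bellman equations, \emph{Nonlinear Anal.}, 70, 1776--1796, 2009.

\bibitem{MMT}X. Ma, Q. Meng, S. Tang, New general maximum principles for optimal control of stochastic differential equations with random jumps: a random field approach, arXiv:2612.33013.

\bibitem{NSW}T. Nie, J. Shi, Z. Wu, Connection between MP and DPP for stochastic recursive optimal control problems: viscosity solution framework in the general case, \emph{SIAM J. Control Optim.}, 55, 3258--3294, 2017.

\bibitem{OS}B. \O ksendal, A. Sulem, Maximum principles for optimal control of forward-backward stochastic differential equations with jumps, \emph{SIAM J. Control Optim.}, 48, 2945--2976, 2009.

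\bibitem{PP}E. Pardoux, S. Peng, Adapted solution of a backward stochastic differential equation, \emph{Systems Control Lett.}, 14, 55--61, 1990.

\bibitem{Pr}P. Protter, \emph{Stochastic Integration and Differential Equations}, 2nd ed., Springer, 2004.

\bibitem{Ro}M. Royer, Backward stochastic differential equations with jumps and related non-linear expectations, \emph{Stoch. Process. Appl.}, 116, 1358--1376, 2006.

\bibitem{SZ}Y.F. Saporito, J. Zhang, Stochastic control with delayed information and related nonlinear master equation, \emph{SIAM J. Control Optim.}, 57, 693--717, 2019.

\bibitem{SW}J. Shi, Z. Wu, Relationship between MP and DPP for the stochastic optimal control problem of jump diffusions, \emph{Appl. Math. Optim.}, 63, 151--189, 2011.

\bibitem{SS}G. Subedi, R.K. Shrestha, Information latency: theory and economic consequences, arXiv:2609.31951.

\bibitem{WS}B. Wang, J. Shi, Relationship between general MP and DPP for the stochastic recursive optimal control problem with jumps: viscosity solution framework, arXiv:2403.09044.

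\bibitem{Zhou}X.Y. Zhou, The connection between the maximum principle and dynamic programming in stochastic control, \emph{Stoch. Stoch. Rep.}, 31, 1--13, 1990.

\end{thebibliography}
\end{document}
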